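# Sharp Nuisance Rates for Sinkhorn Treatment Effects: A Phase Transition in the Embedding Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn treatment effect of Agarwal and Luedtke (2026) depends smoothly on Sobolev embeddings of the counterfactual distributions, and their test requires these embeddings to be learned faster than $n^{-1/3}$. We determine how far the kernel and the rate can be relaxed. Among radial kernels with decreasing spectral density, smoothness holds exactly when a logarithmic integral converges. For analytic kernels we compute the exact Hölder exponent $\theta$ in every dimension. It equals one until the kernel's width of analyticity reaches $\pi\varepsilon/\operatorname{diam}(\mathcal Y)$, and is a ratio of elliptic integrals thereafter. The first- and second-order one-step estimators have sharp nuisance thresholds $n^{-1/(4\theta)}$ and $n^{-1/(3\theta)}$. For Gaussian kernels no polynomial rate suffices, and we find the modulus of continuity with the leading constant in its exponent. As a consequence, the Sinkhorn test can need superpolynomially fewer observations than its Gaussian MMD counterpart.

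## 1 Introduction

A distributional treatment effect compares the laws $P_1$ and $P_0$ of an outcome under treatment and control. Agarwal and Luedtke (2026) measure this contrast by the Sinkhorn divergence and call it the Sinkhorn treatment effect (STE). They represent both laws by mean embeddings in a Sobolev space, and they debias a plug-in estimator using first- and second-order influence functions. Their Wald intervals require pilot embeddings converging faster than $n^{-1/4}$. Their test of $P_1=P_0$ requires a rate faster than $n^{-1/3}$.

These requirements could be weakened in two ways. One could lower the exponents. One could also measure the pilot error with a smoother kernel, whose maximum mean discrepancy (MMD) is smaller. Gaussian and inverse multiquadric kernels are natural candidates, since they are standard choices for learning embeddings and fitting generative models.

Earlier work leaves both possibilities open. Stability and differentiability of entropic optimal transport are known in dual Sobolev and Hölder norms (Genevay et al., 2019; Luise et al., 2019; Goldfeld et al., 2024). Lavenant et al. (2024) control the Sinkhorn Hessian by a Gaussian kernel norm after a *nonlinear* change of variables, and Navas (2026) and Saidi et al. (2026) develop that geometry further. Kokot and Luedtke (2025) state differentiability in the Gaussian MMD itself, a claim we revisit in Section 3. In the negative direction, no power of the Gaussian MMD controls the Wasserstein distance (Vayer and Gribonval, 2023) or test functions of finite smoothness (Pegoraro, 2026). These results do not decide the Sinkhorn case, because entropic potentials are analytic.

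We resolve both questions using the complex singularities of the potentials. On a ball of radius $R$, every potential extends holomorphically to a tube of half-width

$$\sigma_*=\frac{\pi\varepsilon}{2R}.$$

Nearly binary outcomes produce singularities arbitrarily close to this tube. We construct perturbations that these singularities detect but that a smoother kernel barely registers.

**Contributions.**

1. We characterize the radial kernels for which the STE is a smooth function of the mean embeddings (Theorem 3.1).
2. We find the exact exponents of the worst-case plug-in, first-order and second-order biases for Matérn, inverse multiquadric and Gaussian kernels, among others (Theorem 3.2).
3. We derive sharp nuisance thresholds. In particular, the exponent $1/3$ cannot be lowered: below it, the type I error can tend to one in a randomized trial (Corollary 4.1).
4. We prove a superpolynomial separation between the STE test and the Gaussian MMD test (Theorem 4.2).

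## 2 Background

**Notation.** Let $\mathcal Y=\{y\in\mathbb R^d:|y|\le R\}$ and fix $\varepsilon>0$. Write $\mathcal P$ for the probability measures on $\mathcal Y$ and $\mathcal M_0$ for the finite signed measures of mass zero. We put $\gamma f=\gamma[f]=\int f\,d\gamma$ and $\mathcal F\gamma(\omega)=\gamma[e^{i\omega\cdot y}]$. Positive constants $c,C$ may depend on $d,R,\varepsilon$, the kernel and fixed auxiliary parameters.

**Sinkhorn Divergence.** Let $\mathrm{OT}_\varepsilon(\mu,\nu)$ be the minimum of $\pi[|x-y|^2/2]+\varepsilon\,\mathrm{KL}(\pi\mid\mu\otimes\nu)$ over couplings $\pi$, and set

$$S(\mu,\nu)=\mathrm{OT}_\varepsilon(\mu,\nu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\nu,\nu).$$

The STE is $S(P_1,P_0)$. The derivative of $S$ in the direction $(\gamma_1,\gamma_0)$ is $\gamma_1\upsilon_1+\gamma_0\upsilon_0$, where the centered potentials $\upsilon_a$ vanish when $\mu=\nu$ (Feydy et al., 2019).

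Write the symmetric self-transport potential as $|x|^2/2-\varepsilon\log Z_\mu(x)$. Then

$$Z_\mu(x)=\int\frac{e^{x\cdot y/\varepsilon}}{Z_\mu(y)}\,d\mu(y),\qquad \xi_\mu(x,y):=\frac{e^{x\cdot y/\varepsilon}}{Z_\mu(x)Z_\mu(y)}.\tag{1}$$

The first equation shows that $Z_\mu$ is entire and that $c\le Z_\mu\le C$ on $\mathcal Y$, uniformly in $\mu$. Define $H_\mu\gamma=\int\xi_\mu(\cdot,y)\,d\gamma(y)$, $T_\mu f=H_\mu(f\mu)$, and

$$K_\mu(\beta,\beta')=\varepsilon\,\beta'\big[(I-T_\mu^2)^{-1}H_\mu\beta\big],\qquad\beta,\beta'\in\mathcal M_0.$$

In the reproducing kernel Hilbert space (RKHS) $\mathcal H_\mu$ of $\xi_\mu$, we have $\langle f,H_\mu\gamma\rangle=\gamma f$ and $\langle f,T_\mu h\rangle=\mu[fh]$. On the subspace $\{\mu f=0\}$, the operator $T_\mu$ is positive semidefinite with norm less than one (Lavenant et al., 2024, Sec. 4).

**Embedding Kernels.** We consider kernels with an integrable spectral density $e^{-2\phi(|\omega|)}$, where $\phi:(0,\infty)\to\mathbb R$ is nondecreasing. Their MMD is given by

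$$\|\gamma\|_k^2=\int|\mathcal F\gamma(\omega)|^2e^{-2\phi(|\omega|)}\,d\omega.$$

We call $\sigma=\lim_{r\to\infty}\phi(r)/r$ the *width* of $k$, when the limit exists. Matérn kernels, whose RKHSs are Sobolev spaces, have width zero. The inverse multiquadric $(b^2+|x-y|^2)^{-q}$, with $b,q>0$, has width $b/2$. Gaussian kernels have infinite width.

**One-Step Estimators.** Our lower bounds already hold in a *simple trial*, where there are no covariates, $A$ is a fair coin, and $Y\mid A=a\sim P_a$. Let $\widehat P_1,\widehat P_0$ be pilots independent of the $n$ observations, with centered potentials $\widehat\upsilon_a$. Put $\psi_i=2(2A_i-1)(\delta_{Y_i}-\widehat P_{A_i})$. The estimators of Agarwal and Luedtke reduce to

$$\widehat S=S(\widehat P_1,\widehat P_0)+\frac2n\sum_i(\delta_{Y_i}-\widehat P_{A_i})\widehat\upsilon_{A_i},\qquad
\overline S=\widehat S+\frac1{2n(n-1)}\sum_{i\ne j}K_{\widehat P_1}(\psi_i,\psi_j).$$

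Their STE test compares $n\overline S$ with a quantile of a weighted sum of centered $\chi^2_1$ variables. The weights come from the eigenvalues of the matrix $(K_{\widehat P_1}(\psi_i,\psi_j)/n)_{i,j}$.

Given the pilots, the biases of the plug-in estimator, of $\widehat S$, and (under the null) of $\overline S$ are

$$\begin{aligned}
b_0&=S(\widehat P_1,\widehat P_0)-S(P_1,P_0),\\
b_1&=b_0+\textstyle\sum_a(P_a-\widehat P_a)\widehat\upsilon_a,\\
b_2&=b_1+\tfrac12K_{\widehat P_1}(\widehat P_1-\widehat P_0,\widehat P_1-\widehat P_0).
\end{aligned}\tag{2}$$

The same formulas hold with covariates when the propensity score is known. An estimated propensity score adds the product terms treated by Agarwal and Luedtke.

## 3 Smoothness in the Mean Embeddings

We first identify the kernels that can replace the Sobolev kernel at no cost.

**Theorem 3.1 (Admissible kernels).** *The following are equivalent.*

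1. $\int_1^\infty\phi(r)r^{-2}\,dr<\infty$.
2. *$S$ is Lipschitz on $\mathcal P^2$ with respect to $\|\cdot\|_k$.*
3. *For each $j\ge1$, the $j$th derivative of $S$ is bounded with respect to $\|\cdot\|_k$, uniformly on $\mathcal P^2$.*

For example, the spectral density $e^{-|\omega|^q}$ is admissible exactly when $q<1$.

To quantify the loss for other kernels, let $B_j(t)$ be the supremum of $|b_j|$ over all truths and pilots with $\max_a\|\widehat P_a-P_a\|_k\le t$. For $j=2$ we require $P_1=P_0$. The largest effect compatible with an MMD of $t$ is

$$E(t)=\sup\{S(P_1,P_0):\|P_1-P_0\|_k\le t\}.$$

For a kernel of finite width $\sigma$, set $m_k(t)=t^\theta$. Here $\theta=1$ if $\sigma\le\sigma_*$, and otherwise

$$\theta=\frac{J(\sigma_*)}{J(\sigma)},\qquad J(y)=\int_0^y\Big(\sinh^2\frac{\pi R}{2\sigma}+\sin^2\frac{\pi u}{2\sigma}\Big)^{-1/2}du.\tag{3}$$

For a Gaussian kernel of any bandwidth, set $\theta=0$ and

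$$m_k(t)=\exp\Big(-2v_*\frac{\log(1/t)}{\log\log(1/t)}\Big),\qquad v_*=\operatorname{arsinh}\frac{\pi\varepsilon}{2R^2}.\tag{4}$$

**Theorem 3.2 (Exact exponents).** *Let $k$ have finite width or be Gaussian. For every $d\ge1$, as $t\downarrow0$,*

$$B_j(t)=m_k(t)^{\,j+1+o(1)}\quad(j=0,1,2),\qquad E(t)=m_k(t)^{\,2+o(1)}.$$

*For admissible kernels, $B_j(t)\asymp t^{j+1}$ and $E(t)\asymp t^2$. The lower bound on $B_2$ persists if $K_{\widehat P_1}$ is replaced by any bilinear form determined by the pilots.*

The last assertion covers the Hessian at a mixture of the two pilots, low-rank approximations, and the substitution of $\xi_\mu$ raised by Agarwal and Luedtke. None of these improves the exponent.

The bounds on $B_0$ and $E$ constrain *every* procedure whose only input is a pair of embeddings accurate to within $t$. Two truths within distance $t$ can produce the same input. The worst-case estimation error is therefore at least $B_0(t)/2$, and some effects of size $E(t)/2$ cannot be distinguished from zero.

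The constants in (3) and (4) are approached by nearly binary outcomes. The Gaussian failure itself is much more general.

**Proposition 3.3.** *Let $k$ be Gaussian, and let $\mu$ have a density bounded below on some cube. There are no $C,q>0$ such that $S(\nu,\mu)\le C\|\nu-\mu\|_k^q$ for all $\nu\in\mathcal P$ with $\nu\le2\mu$.*

Proposition C.1 also gives fixed points at which the first derivative and the null Hessian of $S$ are unbounded in every Gaussian MMD. The Gaussian-RKHS differentiability asserted by Kokot and Luedtke (2025) therefore cannot hold as stated. The Sobolev differentiability used by Agarwal and Luedtke does hold, and Theorem 3.1 proves it independently.

## 4 Consequences for Inference

### 4.1 Sharp Nuisance Rates

**Corollary 4.1.** *Let $k$ be as in Theorem 3.2 and let $r>0$.*

1. *Suppose $\max_a\|\widehat P_a-P_a\|_k=O_p(n^{-r})$. If $r\theta>1/4$, then $b_1=o_p(n^{-1/2})$. If $r\theta>1/3$ and $P_1=P_0$, then $b_2=o_p(n^{-1})$.*
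2. *If $r\theta<1/4$, there are a fixed non-null simple trial and deterministic pilots with error at most $n^{-r}$ such that $\sqrt n\{\widehat S-S(P_1,P_0)\}\to-\infty$ in probability.*
3. *If $r\theta<1/3$, there are a fixed null simple trial and deterministic pilots with error at most $n^{-r}$ such that the STE test rejects with probability tending to one.*

For the Sobolev kernel, $\theta=1$, so both exponents of Agarwal and Luedtke are optimal for their estimators. Root-$n$ accuracy of the embeddings controls the bias of the test when $\theta>2/3$ and fails to do so when $\theta<2/3$. For Gaussian kernels, parts 2 and 3 apply to every $r$.

### 4.2 Comparison with the MMD Test

Agarwal and Luedtke compare their test numerically with an MMD treatment effect (MTE) test. Its statistic is $n$ times the second-order one-step estimator of $\frac12\|P_1-P_0\|_k^2$ for a Gaussian kernel $k$. The next result shows how far apart the tests can be.

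**Theorem 4.2.** *Consider simple trials in which the pilots are the arm-wise empirical laws of an independent sample of equal size. Fix $\zeta>0$.*

1. *If $\|P_{1,n}-P_{0,n}\|_k\ge n^{-1/2+\zeta}$ for a fixed Gaussian kernel, the STE test has power tending to one.*
2. *There are $\mu\in\mathcal P$ and alternatives $(\mu_n,\mu)$ with the following two properties. At sample size $n$, the MTE statistics for any fixed finite set of bandwidths have the same joint limit law as under $(\mu,\mu)$. The STE test has power tending to one already at sample size*
$$\Big\lceil\exp\Big((2v_*+\zeta)\frac{\log n}{\log\log n}\Big)\Big\rceil=n^{o(1)}.$$

## 5 Conclusion

The width $\pi\varepsilon/(2R)$ separates kernels that preserve the known nuisance exponents from kernels that worsen them. No kernel in our class improves them. The bounds on $B_1$ and $B_2$ concern one-step estimators with worst-case pilots. They do not rule out better behavior for a particular learner, or for a different statistic computed from the raw data. Likewise, Theorem 4.2 concerns fixed bandwidths. Determining the $o(1)$ terms in Theorem 3.2, especially at $\sigma=\sigma_*$, remains open.

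# Appendix

## A Analyticity of the Sinkhorn Divergence

For $M>R$ and $s>0$, let $\Omega=\Omega(M,s)=\{x+iw\in\mathbb C^d:|x|<M,\ |w|<s\}$. Let $\mathcal A$ be the algebra of bounded holomorphic functions on $\Omega$ with the supremum norm, and let $\|\cdot\|_\Omega$ be the dual norm. Call $\Omega$ *subcritical* if $s<\sigma_*$.

**Lemma A.1.** *If $\Omega$ is subcritical, each derivative of $S$ is bounded with respect to $\|\cdot\|_\Omega$, uniformly on $\mathcal P^2$.*

*Proof.* We carry out the implicit function argument of Carlier and Laborde (2020) in $\mathcal A$. For $\mu\in\mathcal A^*$ with $\mu1=1$ and $f\in\mathcal A$, put

$$\mathcal L(\mu,f)(z)=\mu\big[y\mapsto e^{z\cdot y/\varepsilon-f(y)}\big].$$

This is a holomorphic map into $\mathcal A$. If $\mu\in\mathcal P$ and $f$ is real on $\mathcal Y$, then

$$\operatorname{Re}\mathcal L(\mu,f)(x+iw)\ge\cos(sR/\varepsilon)\,\mathcal L(\mu,f)(x).$$

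The right side is bounded away from zero on $\Omega$, because $sR/\varepsilon<\pi/2$. Thus $\log\mathcal L$ is holomorphic near $(\mu,f)$.

Write the potentials of $(\mu,\nu)$ as $|x|^2/2-\varepsilon f$ and $|y|^2/2-\varepsilon h$. The Schrödinger system becomes

$$f=\log\mathcal L(\nu,h),\qquad h=\log\mathcal L(\mu,f).\tag{5}$$

In particular, $f,h\in\mathcal A$. Regard (5) as an equation in $(\mathcal A/\mathbb C)^2$. Its linearization in $(f,h)$ is $(\dot f+T_1\dot h,\ \dot h+T_0\dot f)$, where $T_0,T_1$ act on $\mathcal Y$ as Markov kernels with densities bounded below.

These operators are compact, since they factor through the compact restriction map $\mathcal A\to C(\mathcal Y)$. They strictly contract the oscillations of real and imaginary parts on $\mathcal Y$. A null vector is therefore constant on $\mathcal Y$, and hence on $\Omega$. By the Fredholm alternative, the linearization is invertible.

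The implicit function theorem gives a local holomorphic solution. At probability measures it is real modulo constants, by conjugation symmetry and local uniqueness. Integrating the two equations shows that their additive constants agree, so this solution gives the entropic potentials. The identity

$$\mathrm{OT}_\varepsilon(\mu,\nu)=(\mu+\nu)[y\cdot y/2]-\varepsilon\mu[\log\mathcal L(\nu,h)]-\varepsilon\nu h$$

now extends $S$ holomorphically near each point of $\mathcal P^2$. The unit ball of $\mathcal A$ is equicontinuous on $\mathcal Y$, so $\mathcal P$ is compact in $\|\cdot\|_\Omega$. Cauchy's estimates on a finite cover finish the proof. ∎

Let $\dot K_\mu[\gamma]$ denote the derivative of $\mu\mapsto K_\mu$ in the direction $\gamma$. We drop the subscripts on $H$ and $T$.

**Lemma A.2.** *Let $\beta,\gamma\in\mathcal M_0$.*

*(a) The Hessian of $S$ at $(\mu,\mu)$ in the direction $(\gamma+\beta,\gamma)$ is $K_\mu(\beta,\beta)$. For every $\nu$, the Hessian at $(\mu,\nu)$ in the direction $(\beta,0)$ is at least $\frac\varepsilon2\|H\beta\|_{\mathcal H_\mu}^2$.*

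*(b) With $p=(I-T^2)^{-1}H\beta$ and $\ell=(I+T)^{-1}H\gamma$,*

$$\varepsilon^{-1}\dot K_\mu[\gamma](\beta,\beta)=2\gamma[p\,Tp]-4\mu[\ell\,p\,Tp]-2\beta[\ell\,p].\tag{6}$$

*(c) For the truth $(\mu,\mu)$, pilots $(\mu+\gamma+\beta,\mu+\gamma)\in\mathcal P^2$ and subcritical $\Omega$, uniformly in $\mu$,*

$$b_2=-\tfrac12\dot K_\mu[\gamma](\beta,\beta)+O\big((\|\beta\|_\Omega+\|\gamma\|_\Omega)^4\big).\tag{7}$$

*Proof.* The proof of Lemma A.1 and the normalization $\mu^{\otimes2}\xi_\mu=1$ show that $\log Z_\mu$ is differentiable in $\mu$. By (1), its derivative along $\gamma$ solves $\ell=H\gamma-T\ell$.

(a) The first formula is known (Lavenant et al., 2024), and we check it for arbitrary directions. Differentiating (5) at $(\mu,\mu)$ along $(\beta,0)$ gives $\dot f=-T(I-T^2)^{-1}H\beta$. Hence $\upsilon_1=\varepsilon(\log Z_\mu-f)$ has derivative $\varepsilon(I-T^2)^{-1}H\beta$. The direction $(\gamma,\gamma)$ contributes nothing, because the gradient of $S$ vanishes on the diagonal.

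For the second claim, $\mu\mapsto\mathrm{OT}_\varepsilon(\mu,\nu)$ is convex by duality. The Hessian of $-\frac12\mathrm{OT}_\varepsilon(\mu,\mu)$ is $\varepsilon\langle H\beta,(I+T)^{-1}H\beta\rangle\ge\frac\varepsilon2\|H\beta\|^2$.

(b) Expand $\varepsilon^{-1}K_\mu(\beta,\beta)=\sum_{j\ge0}\beta[T^{2j}H\beta]$. The $j$th term integrates a chain of $2j+1$ copies of $\xi_\mu$, against $\beta$ at the two ends and against $\mu$ at the interior points.

Since $\dot\xi(x,y)=-(\ell(x)+\ell(y))\xi(x,y)$, differentiation replaces one end measure by $-\ell\beta$ or one interior measure by $\gamma-2\ell\mu$. The end terms sum to $-2\beta[\ell p]$. The interior terms sum to

$$\sum_{i+j\text{ odd}}(\gamma-2\ell\mu)[T^iH\beta\cdot T^jH\beta]=2(\gamma-2\ell\mu)[p\,Tp].$$

Termwise differentiation is valid because $\xi_\mu\ge c$ makes $\|T^jH\beta\|_\infty$ decay geometrically, uniformly in $\mu$.

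(c) Let $G(u)=S(\mu+u\gamma+u\beta,\mu+u\gamma)$, and suppress the arguments $(\beta,\beta)$. By (a), the cubic Taylor polynomial of $G$ is

$$\tfrac12u^2K_\mu+u^3\big(\tfrac12\dot K_\mu[\gamma]+q(\beta)\big)$$

for a cubic form $q$. Symmetry of $S$ makes this invariant under $(\gamma,\beta)\mapsto(\gamma+\beta,-\beta)$, which forces $q(\beta)=\frac14\dot K_\mu[\beta]$. Substitute into $b_2=G(1)-G'(1)+\frac12K_{\mu+\gamma+\beta}$ and bound the remainders by Lemma A.1. ∎

## B Upper Bounds

### B.1 Cutoffs and admissible kernels

We use the classical cutoffs built by repeated convolution (Hörmander, 1983, Secs. 1.3–1.4). Fix a smooth probability density $\omega_0$ supported in the unit ball. Let $\chi_r$ be its rescaling to radius $r$, and put $c_0=\|\nabla\omega_0\|_{L^1}$. For a unit vector $e$, applying $\partial_e$ to one factor $\chi_r$ of a convolution costs at most $c_0/r$.

If $|f|\le1$ on $\Omega(M,s)$, Cauchy's estimate gives

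$$|\partial_e^jf(x)|\le j!\,s^{-j}\qquad\text{for real }|x|<M-s.\tag{8}$$

**Proof of Theorem 3.1.** *(1) implies (3).* Fix $s<\sigma_*$ and $\Omega=\Omega(R+s+3,s)$. Put $n_i=\lceil\phi(2^{i+1})\rceil+di$ and $r_i=6c_02^{-i}$. By (1), we can choose $i_0$ so that $\sum_{i\ge i_0}n_ir_i<1$ and $1\le n_i\le s2^i/6$ for $i\ge i_0$.

Let $\chi$ be the indicator of the ball of radius $R+1$, convolved with $n_i$ copies of $\chi_{r_i}$ for every $i\ge i_0$. It equals one on $\mathcal Y$ and vanishes outside the ball of radius $R+2$.

Take $f$ in the unit ball of $\mathcal A$. For $j\le n_i$, both $|\partial_e^j\chi|$ and $|\partial_e^jf|$ are at most $(2^i/6)^j$ on the support of $\chi$. Integrating by parts $n_i$ times gives

$$|\mathcal F(\chi f)(\omega)|\le C3^{-n_i}\le Ce^{-\phi(|\omega|)-di}\qquad(2^i\le|\omega|<2^{i+1}).$$

Thus $\int|\mathcal F(\chi f)|^2e^{2\phi}\le C$. Fourier inversion and Cauchy–Schwarz yield $\|\gamma\|_\Omega\le C\|\gamma\|_k$, and Lemma A.1 applies.

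*(3) implies (2).* Integrate the first derivative along a segment.

*(2) implies (1).* We have $S(\mu,\delta_{Re_1})-S(\mu,\delta_0)=R^2/2-R\,\mu[y_1]$, so $|\gamma[y_1]|\le C\|\gamma\|_k$ on $\mathcal M_0$. By the Riesz theorem, there is a function

$$h(y)=\int e^{i\omega\cdot y}w(\omega)e^{-2\phi(|\omega|)}d\omega,\qquad we^{-\phi}\in L^2,$$

that equals $y_1$ plus a constant on $\mathcal Y$. The function $g(x)=(h*\chi_{R/2})(xe_1)$ is bounded on $\mathbb R$ and has slope one near zero. By Cauchy–Schwarz and the rapid decay of $\mathcal F\chi_{R/2}$, we have $g''=\mathcal F\varrho$ for a finite measure satisfying $|\varrho|([r,\infty))\le Ce^{-\phi(r)}$.

Levinson's theorem (Koosis, 1988, Ch. VII.A) states that a finite complex measure $\varrho$ is zero if $\mathcal F\varrho$ vanishes on an interval and

$$\int_1^\infty r^{-2}\log\frac1{|\varrho|([r,\infty))}\,dr=\infty.$$

If (1) failed, we would obtain $g''\equiv0$, contradicting boundedness. ∎

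For $s>0$, define $|\gamma|_s^2=\int|\mathcal F\gamma(\omega)|^2e^{-2s|\omega|}d\omega$.

**Lemma B.1.** *For $s>0$ and $\zeta\in(0,1)$, there are $M,C$ such that $\|\gamma\|_{\Omega(M,s)}\le C|\gamma|_s^{1-\zeta}$ for every signed measure $\gamma$ on $\mathcal Y$ of total variation at most $2$.*

*Proof.* Put $M_0=2sc_0/\zeta$ and $M=R+2M_0+s+1$. For an integer $N>d$, let $\chi$ be the indicator of the ball of radius $R+M_0$, convolved with $N$ copies of $\chi_{M_0/N}$. For $|f|\le1$ on $\Omega(M,s)$ and $j\le N$, Leibniz's rule and (8) give

$$|\partial_e^j(\chi f)|\le j!\,s^{-j}\sum_{i\le j}\frac{(sc_0N/M_0)^i}{i!}\le j!\,s^{-j}e^{\zeta N/2}.$$

Integrate by parts $\min(N,\lfloor s|\omega|\rfloor)$ times and use Stirling's formula:

$$|\mathcal F(\chi f)(\omega)|\le C\sqrt N\,e^{\zeta N/2}\times\begin{cases}e^{-s|\omega|},&s|\omega|\le N,\\ e^{-N}\big(N/(s|\omega|)\big)^N,&s|\omega|>N.\end{cases}$$

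Use Cauchy–Schwarz on the first region and $|\mathcal F\gamma|\le2$ on the second. This gives $|\gamma f|\le CN^{d+1}e^{\zeta N/2}(|\gamma|_s+e^{-N})$. Take $N=\max\{d+1,\lceil\log(1/|\gamma|_s)\rceil\}$. ∎

### B.2 A slit strip

The next construction is the classical condenser potential from approximation theory and analytic continuation (Walsh, 1935; Trefethen, 2020). Fix $\sigma\in(0,\infty]$, and let $U=\{|\operatorname{Im}z|<\sigma\}$ and $I_R=[-R,R]$. Put $\operatorname{sh}z=\frac{2\sigma}\pi\sinh\frac{\pi z}{2\sigma}$, with $\operatorname{sh}z=z$ when $\sigma=\infty$. This function is injective on $U$. With the principal square root,

$$Q(z)=\operatorname{sh}z\,\big(1-\operatorname{sh}^2R/\operatorname{sh}^2z\big)^{1/2}$$

is therefore odd, holomorphic and zero-free on $U\setminus I_R$. Define

$$\lambda(dx)=\frac{\kappa\,dx}{\pi\sqrt{\operatorname{sh}^2R-\operatorname{sh}^2x}},\qquad\vartheta(x)=\pi\lambda([x,R]),\qquad W(z)=\exp\int_R^z\frac{\kappa\,du}{Q(u)},$$

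where $\kappa$ makes $\lambda$ a probability measure on $I_R$. The integral has period $2\pi i$ around the slit, so $W$ is single-valued. It is odd, and its values on the two sides of the slit are $e^{\pm i\vartheta}$. For $y>0$,

$$W(iy)=ie^{v(y)},\qquad v(y)=\int_0^y\frac{\kappa\,du}{|Q(iu)|}.$$

For finite $\sigma$, $v$ is proportional to $J$ in (3). For $\sigma=\infty$, we have $W=(z+\sqrt{z^2-R^2})/R$ and $v(y)=\operatorname{arsinh}(y/R)$.

The function $V=\log|W|$ is harmonic off the slit and vanishes continuously on it. In the right half of $U\setminus I_R$, $Q^2$ avoids $(-\infty,0]$, so $\operatorname{Re}Q>0$. Hence $V(x+iy)$ increases with $|x|$.

If $\sigma<\infty$, then $Q$ is purely imaginary on $\partial U$, so $V=v(\sigma)$ there. Moreover $V\to v(\sigma)$ as $|x|\to\infty$, since $1/Q\to0$ uniformly. If $\sigma=\infty$, then $V\to\infty$. In either case, for each $s<\sigma$ we may fix a sufficiently long centered rectangular contour $\Gamma_s$, of half-height $s$, on which $V\ge v(s)$.

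For $L\ge1$, let $\lambda_L=\cos(L\vartheta)\lambda\in\mathcal M_0$. It has the parity of $L$, and $|\lambda_L|\le\lambda$. Collapsing a contour onto the slit shows that, for $h$ holomorphic near $I_R$,

$$\lambda_Lh=\frac1{2\pi i}\oint h\,W^{-L}\,\frac{\kappa\,dz}Q.\tag{9}$$

If $h$ is holomorphic on and inside $\Gamma_s$, it follows that

$$|\lambda_Lh|\le Ce^{-Lv(s)}\sup_{\Gamma_s}|h|.\tag{10}$$

### B.3 From the MMD to holomorphic test functions

**Proposition B.2.** *Let $k$ be as in Theorem 3.2. For each $\zeta\in(0,1)$ there is a subcritical $\Omega$ such that, for all small $t$,*

$$\|\gamma\|_k\le t\ \text{ and }\ |\gamma|(\mathcal Y)\le2\quad\Longrightarrow\quad\|\gamma\|_\Omega\le C\,m_k(t)^{1-\zeta}.$$

*Proof.* Fix $0<s'<s<\sigma_*$ and a small $\eta>0$.

*Finite width.* Choose $\max(\sigma,\sigma_*)<\sigma_1<\sigma_2$, and use the construction above for the strip of half-width $\sigma_2$. For a unit vector $e$, put $\mathcal C(z)=\gamma[(z-e\cdot y)^{-1}]$. Since $|\gamma|_{\sigma_1}\le Ct$, Lemma B.1 gives $|\mathcal C|\le Ct^{1-\eta}$ on $\partial U$. Also, $|\mathcal C|\le C$ on $\{V=\eta\}$, and $\mathcal C\to0$ at infinity.

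Apply the maximum principle on $\{V>\eta\}$ to the subharmonic function

$$\log|\mathcal C|+(1-\eta)\frac{V-\eta}{v(\sigma_2)}\log\frac1t.$$

We obtain $|\mathcal C|\le Ct^{\theta'}$ on $\Gamma_{s'}$, where $\theta'=(1-\eta)(v(s')-\eta)/v(\sigma_2)$. Cauchy's formula gives, uniformly in $e$ and $r\ge0$,

$$|\mathcal F\gamma(re)|=\Big|\frac1{2\pi i}\oint_{\Gamma_{s'}}e^{irz}\mathcal C(z)\,dz\Big|\le Ce^{s'r}t^{\theta'}.$$

Hence $|\gamma|_s\le Ct^{\theta'}$, and we apply Lemma B.1 again. This suffices because $\theta'\to\theta$ as $s'\uparrow\sigma_*$, $\sigma_2\downarrow\max(\sigma,\sigma_*)$ and $\eta\downarrow0$.

*Gaussian kernels.* Let $k=e^{-|x-y|^2/(2b)}$ and $\gamma'=e^{-|y|^2/(2b)}\gamma$. Expanding $e^{x\cdot y/b}$ gives

$$\|\gamma\|_k^2=\sum_{j\ge0}\frac{\|\gamma'[y^{\otimes j}]\|^2}{b^jj!}.$$

The Chebyshev polynomial $\mathsf T_j$ is bounded by one on $[-1,1]$, and its coefficients have absolute sum at most $3^j$. Therefore

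$$|\gamma'[\mathsf T_j(e\cdot y/R)]|\le\min\{2,\ C^j\sqrt{j!}\,t\}.$$

By (10) with $\sigma=\infty$, the $j$th Chebyshev coefficient of $e^{irx}$ on $I_R$ is at most $Ce^{s'r-jv(s')}$ in modulus. Split the Chebyshev series at $j_0=(2-\eta)\log(1/t)/\log\log(1/t)$. For $j\le j_0$, the minimum above is at most $t^{\eta/2-o(1)}$. Thus

$$|\mathcal F\gamma'(re)|\le Ce^{s'r}e^{-j_0v(s')},\qquad|\gamma'|_s\le Ce^{-j_0v(s')}.$$

Apply Lemma B.1 to $\gamma'$. Since $e^{z\cdot z/(2b)}$ is bounded on $\Omega$, we have $\|\gamma\|_\Omega\le C\|\gamma'\|_\Omega$. Finally, $v(s')\to v_*$ as $s'\uparrow\sigma_*$. ∎

## C Lower Bounds

The main step is to make the cubic term in (7) large with a definite sign. We use a perturbation that cancels simple poles but detects double poles, which isolates the first term of (6).

**Proposition C.1.** *Let $k$ be as in Theorem 3.2 and let $\zeta>0$. There are a fixed $\mu\in\mathcal P$ and a subcritical $\Omega$ with the following property. For all small $t$, there are $\beta,\beta',\gamma\in\mathcal M_0$ and a number $\rho\ge m_k(t)^{1+\zeta}$, tending to zero with $t$, such that*

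$$|\beta|+|\beta'|+|\gamma|\le\mu,\qquad\|\beta\|_k+\|\beta'\|_k+\|\gamma\|_k\le t,$$

*and*

- *(a)* $\Delta:=\|\beta\|_\Omega+\|\beta'\|_\Omega+\|\gamma\|_\Omega=o(\rho^{3/4})$;
- *(b)* $|\beta'[\log Z_\mu]|\ge c\rho/\log(1/\rho)$;
- *(c)* $\|H_\mu\beta\|_{\mathcal H_\mu}\ge c\rho$;
- *(d)* $\dot K_\mu[\gamma](\beta,\beta)\le-c\rho^3$.

*If $\sigma\le\sigma_*$, one can take $\rho=t$.*

*Proof.* All measures will lie on the diameter $I_Re_1$, so the transport calculations are one-dimensional. Suppose first that $\sigma>\sigma_*$, and use the construction of Appendix B.2 for this $\sigma$. Choose

$$s<\sigma_*<s_1<\min(\sigma,3\sigma_*),\qquad4v(s)>3v(s_1).$$

Both $s$ and $s_1$ may be arbitrarily close to $\sigma_*$.

**Step 1: The base measure.** Let $\mu=\frac{1-\eta}2(\delta_R+\delta_{-R})+\eta\lambda$ and $Z=Z_\mu$. The function $Z$ is even. By (1), uniformly on compact sets,

$$Z(z)=\frac{1-\eta}{Z(R)}\cosh(Rz/\varepsilon)+O(\eta).$$

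Fix $\eta>0$ so small that, by Rouché's theorem, $Z$ has exactly two zeros inside $\Gamma_{s_1}$ and none on it. The zeros are nonreal and invariant under conjugation and negation. They are therefore simple and equal to $\pm i\tau$ for some $\tau<s_1$.

For $L\equiv1\pmod4$, put $\rho=e^{-Lv(\tau)}$ and $\rho_1=e^{-Lv(s_1)}$, so that $L\rho_1=o(\rho)$. Define

$$\beta=u_0\lambda_L,\qquad\beta'=u_0\lambda_{L+1},\qquad\gamma=u_0\big(\lambda_{L+1}+e^{2v(\tau)}\lambda_{L+3}\big),$$

where $u_0=\eta/(3+e^{2v(\tau)})$. Then $|\beta|+|\beta'|+|\gamma|\le\mu$. Take a subcritical $\Omega$ containing $\Gamma_se_1$. By (10), $\Delta\le Ce^{-Lv(s)}=o(\rho^{3/4})$, proving (a).

**Step 2: Simple poles.** Let $\mathsf r(h)$ be the sum of the residues of $h$ at $\pm i\tau$, and put $c_1=\kappa/|Q(i\tau)|$. At both points, $\kappa W^{-L}/Q=-c_1\rho$.

Every $h\in\mathcal H_\mu$ has the form $F/Z$, with $F$ entire and $|F(z)|\le\|h\|e^{|z|^2/(2\varepsilon)}$. Moving the contour in (9) out to $\Gamma_{s_1}$ gives

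$$\lambda_Lh=c_1\rho\,\mathsf r(h)+O(\rho_1\|h\|).$$

The bounded functional $\mathsf r$ on $\mathcal H_\mu$ is represented by

$$g(x)=\mathsf r(\xi_\mu(x,\cdot))=\frac{2i\sin(\tau x/\varepsilon)}{Z'(i\tau)Z(x)}.$$

This function is real and odd, and $\mu g^2>0$. We conclude that

$$H\beta=u_0c_1\rho\,g+O(\rho_1)\quad\text{in }\mathcal H_\mu,\tag{11}$$

which proves (c). For (b), integrate (9) by parts and move the contour in the same way:

$$\lambda_{L+1}[\log Z]=\frac1{2\pi i(L+1)}\oint\frac{Z'}ZW^{-L-1}dz=\frac{2e^{-v(\tau)}\rho+O(\rho_1)}{L+1}.$$

**Step 3: Double poles.** The contour formula for $\gamma/u_0$ is (9) with the additional factor

$$\Phi=W^{-1}\big(1+e^{2v(\tau)}W^{-2}\big).$$

This factor vanishes at $\pm i\tau$, and $\Phi'(\pm i\tau)=-2c_1e^{-v(\tau)}$. It cancels the poles of every element of $\mathcal H_\mu$, so $\|H\gamma\|=O(\rho_1)$.

An odd $h\in\mathcal H_\mu$ has residue $\langle g,h\rangle/2$ at each pole. For odd $h_1,h_2\in\mathcal H_\mu$, we therefore have

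$$\gamma[h_1h_2]=-u_0c_1^2e^{-v(\tau)}\rho\,\langle g,h_1\rangle\langle g,h_2\rangle+O(\rho_1\|h_1\|\|h_2\|).\tag{12}$$

In (6), the functions $p$ and $Tp$ are odd and have norm $O(\rho)$. Positivity of $T$ gives

$$\langle g,(I-T^2)^{-1}g\rangle\ge\|g\|^2>0,\qquad\langle g,T(I-T^2)^{-1}g\rangle\ge\mu g^2>0.$$

By (11), both $\langle g,p\rangle$ and $\langle g,Tp\rangle$ are at least $c\rho$ for large $L$. Thus (12) yields $\gamma[p\,Tp]\le-c\rho^3$.

The other terms of (6) are smaller. Since $\|\ell\|\le\|H\gamma\|=O(\rho_1)$, we have $\mu[\ell p\,Tp]=O(\rho_1\rho^2)$. The function $\ell p$ has poles of order at most two, so its residues in (9) involve at most one derivative of $W^{-L}$. Hence

$$\beta[\ell p]=O(L\rho\,\|\ell\|\|p\|)=O(L\rho_1\rho^2)=o(\rho^3).$$

This proves (d).

**Step 4: The kernel norms.** If $\sigma<\infty$, take $s_2<\sigma$. By (10), $|\mathcal F\lambda_L(\omega)|\le Ce^{s_2|\omega|-Lv(s_2)}$, so $\|\lambda_L\|_k\le Ce^{-Lv(s_2)}$. The norm constraint holds for some $L=(1+o(1))\log(1/t)/v(s_2)$. Then $\rho\ge t^{v(s_1)/v(s_2)+o(1)}$. The exponent approaches $\theta$ as $s_1\downarrow\sigma_*$ and $s_2\uparrow\sigma$.

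If $k$ is Gaussian, use the circle $|z|=\sqrt L$ in (9). There $|W|\ge\sqrt L/R$, so $|\mathcal F\lambda_L(\omega)|\le Ce^{\sqrt L|\omega|}(R/\sqrt L)^L$. Integration against the Gaussian spectral density gives

$$\|\lambda_L\|_k\le C^LL^{-L/2}.\tag{13}$$

We may take $L=(2+o(1))\log(1/t)/\log\log(1/t)$. Since $v(s_1)\to v_*$ as $s_1\downarrow\sigma_*$, we again obtain $\rho\ge m_k(t)^{1+\zeta}$.

Finally, suppose $\sigma\le\sigma_*$. Carry out Steps 1–3 with $U=\mathbb C$ and fix one large $L$. Multiply all three perturbations by a small constant times $t$. By homogeneity, the assertions hold with $\rho=t$. ∎

**Proof of Theorem 3.2.** Let $e=\max_a\|\widehat P_a-P_a\|_\Omega$. Lemma A.1, Taylor's theorem and (7) give $|b_j|\le Ce^{j+1}$ and $S(P_1,P_0)\le C\|P_1-P_0\|_\Omega^2$. Proposition B.2 yields the upper bounds. For admissible kernels, use instead the inequality $\|\cdot\|_\Omega\le C\|\cdot\|_k$ from Appendix B.1.

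For the lower bounds, apply Proposition C.1. The gradient of $S(\cdot,\delta_0)$ at $\mu$ is $\varepsilon\log Z_\mu$, up to a constant. Therefore

$$|S(\mu+\beta',\delta_0)-S(\mu,\delta_0)|\ge c\rho/\log(1/\rho)-C\Delta^2.$$

For any $\nu$, take the truth $(\mu,\nu)$ and pilots $(\mu+\beta,\nu)$. Taylor's theorem and Lemma A.2(a) give

$$b_1\le-c\rho^2+C\Delta^3,\qquad S(\mu+\beta,\mu)\ge c\rho^2-C\Delta^3.\tag{14}$$

For the truth $(\mu,\mu)$ and pilots $(\mu+\gamma+\beta,\mu+\gamma)$, formula (7) gives

$$b_2\ge c\rho^3-C\Delta^4.\tag{15}$$

All remainders are negligible by Proposition C.1(a). Since $\zeta$ is arbitrary, the lower bounds follow.

Now keep the last pair of pilots and change the truth to $(\mu+\gamma,\mu+\gamma)$. Formula (7), applied at this new base point, gives $b_2=O(\Delta^4)$. The two null biases thus differ by at least $c\rho^3$. By (2), replacing $K_{\widehat P_1}$ with another pilot-dependent form shifts both by the same amount. One of them must remain at least $c\rho^3/2$ in absolute value. ∎

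## D Gaussian Comparisons and Inference

**Lemma D.1.** *Let $\mathcal G$ be the RKHS of $e^{x\cdot y/\varepsilon}$. For $\mu,\nu\in\mathcal P$ and $F\in\mathcal G$,*

$$|(\nu-\mu)[F/Z_\mu]|\le C\|F\|_{\mathcal G}\sqrt{S(\mu,\nu)}.\tag{16}$$

*For each Gaussian $k$ and $\eta\in(0,1)$, we also have $\|\nu-\mu\|_k\le C\,S(\mu,\nu)^{(1-\eta)/2}$.*

*Proof.* By (1), $Z_\mu$ is the embedding of $\mu/Z_\mu$ in $\mathcal G$ and has norm one. Inserting the two self-transport potentials into the dual problem gives the bound of Feydy et al. (2019),

$$S:=S(\mu,\nu)\ge\varepsilon(1-\langle Z_\mu,Z_\nu\rangle)=\tfrac\varepsilon2\|Z_\mu-Z_\nu\|_{\mathcal G}^2.$$

Then (16) follows from

$$(\nu-\mu)[F/Z_\mu]=\langle F,Z_\nu-Z_\mu\rangle+\nu\Big[\frac{F\,(Z_\nu-Z_\mu)}{Z_\mu Z_\nu}\Big].$$

Put $\gamma'=(\nu-\mu)/Z_\mu$. By (16) and bounded support, $\mathfrak m_j:=\|\gamma'[y^{\otimes j}]\|\le C^{j+1}\min\{1,\sqrt{j!\,S}\}$. Write $\nu-\mu=Z_\mu\gamma'$ and expand the exponential in (1) to get

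$$|\mathcal F(\nu-\mu)(\omega)|\le C\sum_j(|\omega|+R/\varepsilon)^j\,\mathfrak m_j/j!.$$

Minkowski's inequality and Gaussian moment bounds now give

$$\|\nu-\mu\|_k\le\sum_jC^{j+1}\min\{(j!)^{-1/2},\sqrt S\}\le S^{(1-\eta)/2}\sum_jC^{j+1}(j!)^{-\eta/2}.\qquad∎$$

**Proof of Proposition 3.3.** On a coordinate axis, $Z_\mu$ is entire of exponential type and $\log Z_\mu$ is strictly convex. By Hadamard's factorization theorem, it has a complex zero.

Expand $1/Z_\mu$ on the cube in tensor Legendre polynomials $\mathsf P_\alpha$, normalized to have supremum one. These satisfy $|\mathsf P_\alpha(z)|\le(C(1+|z|))^{|\alpha|}$. If the coefficients decayed faster than every geometric sequence in $|\alpha|$, the series would define an entire reciprocal of $Z_\mu$, which is impossible.

Hence there are indices of arbitrarily large degree $L=|\alpha|$ for which $\gamma=c\,\mathsf P_\alpha\,dy$ on the cube satisfies $|\gamma|\le\mu$ and $|\gamma[1/Z_\mu]|\ge C^{-L}$. By (16), $S(\mu+\gamma,\mu)\ge cC^{-2L}$. On the other hand, $\gamma$ annihilates polynomials of degree below $L$. Thus $|\mathcal F\gamma(\omega)|\le(R|\omega|)^L/L!$ and $\|\gamma\|_k\le C^L/\sqrt{L!}$. ∎

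For the remaining proofs, condition on the pilots. By Lemma A.1, $K_{\widehat P_1}(\psi_i,\psi_j)$ is uniformly bounded. The eigenvalues used for calibration therefore have bounded sum of squares, so the critical value is bounded by Chebyshev's inequality. Hoeffding's decomposition gives

$$\overline S=\mathbb E\overline S+O_p\big(n^{-1/2}\operatorname{sd}(\Pi)+n^{-1}\big),\qquad\Pi=2(\delta_Y-\widehat P_A)\widehat\upsilon_A+K_{\widehat P_1}(\psi,\mathbb E\psi).\tag{17}$$

**Proof of Corollary 4.1.** Part 1 follows from Theorem 3.2. For the other parts, apply Proposition C.1 with $t=n^{-r}$ and sufficiently small $\zeta$.

If $r\theta<1/4$, use (14) with any fixed $\nu\ne\mu$. Then $\sqrt n\,b_1\to-\infty$, while $\widehat S-\mathbb E\widehat S=O_p(n^{-1/2})$.

If $r\theta<1/3$, use the truth and pilots of (15), for which $n\rho^3\to\infty$. Here $\mathbb E\psi=-\beta$. Expanding the gradient of $S$ about $(\widehat P_1,\widehat P_1)$ gives

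$$2(\delta_Y-\widehat P_A)\widehat\upsilon_A=K_{\widehat P_1}(\psi,\beta)+O(\Delta^2),$$

so $\Pi=O(\Delta^2)$. Since $n^{-1/2}\Delta^2\le n^{-1}+\Delta^4=o(\rho^3)$, (15) and (17) imply $n\overline S\to\infty$ in probability. ∎

**Proof of Theorem 4.2.** Write $S=S(P_1,P_0)$. We first show that, along any sequence of trials,

$$\overline S=S+O_p\big(\sqrt{S/n}+n^{-1}\big).\tag{18}$$

Fix a subcritical $\Omega$. The unit ball of $\mathcal A$ is bounded in every Sobolev space on $\mathcal Y$, so the empirical pilots have error $O_p(n^{-1/2})$ in $\|\cdot\|_\Omega$, uniformly over trials. Lemma A.1 gives

$$\mathbb E\overline S=S+b_1+\tfrac12K_{\widehat P_1}(\mathbb E\psi,\mathbb E\psi)=S+O_p(n^{-1})$$

and $\Pi=2(\delta_Y-P_A)\upsilon_A+O_p(n^{-1/2})$ in supremum norm.

Perturb $P_a$ by $-u(\upsilon_a-P_a\upsilon_a)P_a$ for a small constant $u>0$. Nonnegativity of $S$ and the bound on its Hessian give

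$$0\le S-(u-Cu^2)\operatorname{Var}_{P_a}(\upsilon_a).$$

Thus $\operatorname{Var}_{P_a}(\upsilon_a)\le CS$, and (17) proves (18). In particular, the STE test has power tending to one whenever $nS\to\infty$. Part 1 now follows from Lemma D.1.

For part 2, take $\mu_n=\mu+u_0\lambda_L$ from the Gaussian construction in Appendix C, with $L\equiv1\pmod4$ and $L\sim(1+\zeta')\log n/\log\log n$. By (14), $S(\mu_n,\mu)\ge ce^{-2Lv(s_1)}$. Choosing $\zeta'>0$ small and $s_1$ close to $\sigma_*$ gives the assertion about the STE test.

By (13), $\|\mu_n-\mu\|_k=o(n^{-1/2})$ for every fixed bandwidth. In particular, $\mu_n\to\mu$ weakly. Let $X_i$ be the embedding of $\widehat P_1-\widehat P_0+\psi_i$. Expanding the square shows that the MTE statistic equals

$$\frac n{2(n-1)}\Big(\Big\|n^{-1/2}\sum_iX_i\Big\|^2-n^{-1}\sum_i\|X_i\|^2\Big).$$

Given the pilots, the $X_i$ are bounded and i.i.d., with mean of norm $o(n^{-1/2})$. Their law converges weakly, in probability, to that of the embedding of $2(2A-1)(\delta_Y-\mu)$ under $(\mu,\mu)$. Their covariance operators therefore converge in trace norm.

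The Hilbert space central limit theorem for triangular arrays gives the limit $\frac12(\|G\|^2-\mathbb E\|G\|^2)$, with the same Gaussian element $G$ as under the null. Applying this argument in a finite direct sum of RKHSs gives the joint limit over bandwidths. ∎
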